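\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Exp}{\mathbb{E}}

\title{Learning with Comparison Feedback Revisited:\\A Two-Point Lower Bound for Online Medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meister and Nietert showed that estimating the median of an adversarial sequence in $[n+1]$, with one threshold query per sample, takes $\Omega(n/\eps^2)$ rounds at accuracy $\eps = O(1/n)$. Their proof forces the algorithm to learn many quantiles at once and then appeals to the hardness of testing many coins. We give a short proof that compares just two adversaries, whose CDFs differ at one rarely queried threshold. Its only tools are Chebyshev's inequality and $\ln x \le x-1$. We also give complete proofs of the accompanying bounds: $O(n\log(n)/\eps^2)$ rounds suffice for the median and the CDF, and this many are necessary for the CDF.
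\end{abstract}

\section{Introduction}

Suppose that a seller meets a stream of customers, quotes one price to each, and learns only who buys. The seller would like to know the median valuation. If valuations are drawn independently from a fixed distribution and there are $n$ possible prices, this is noisy binary search, and $O(\log(n)/\eps^2)$ customers suffice for error $\eps$ \citep{karp}. \citet{meister} discovered that arbitrary sequences are exponentially harder: for small $\eps$, the number of customers must grow linearly in $n$.

There is a direct reason for this. Halfway through the stream, some price has been quoted to at most a $1/n$ fraction of the customers, so the seller knows little about demand at that price. The second half of the stream can then be arranged so that the median depends on exactly this quantity. We turn this observation into a proof.

\subsection{Problem Description}

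We use the online comparison feedback model of \citet{meister}. In round $t$, an adversary picks $x_t \in [n+1]$ while a randomized algorithm $\A$ simultaneously picks $q_t \in [n]$. The algorithm then sees the bit $1(x_t \le q_t)$. An \emph{adaptive} adversary may use the history of earlier rounds. An \emph{oblivious} adversary fixes its sequence before play, possibly at random, and a \emph{stochastic} adversary draws it i.i.d.\footnote{Randomness does not strengthen an oblivious adversary: a guarantee that holds for every fixed sequence also holds, by averaging, for a random one.}

Write $F_T(i) = \frac1T \sum_{t \le T} 1(x_t \le i)$ for the empirical CDF. At time $T$, a CDF estimate $\hat F$ is \emph{$\eps$-good} if $|\hat F(i) - F_T(i)| \le \eps$ for all $i \in [n]$. A median estimate $\hat m \in [n+1]$ is \emph{$\eps$-good} if the interval $[F_T(\hat m-1), F_T(\hat m)]$ comes within $\eps$ of $1/2$, that is, if
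\begin{equation}\label{eq:good}
F_T(\hat m - 1) \le \tfrac12 + \eps \qquad\text{and}\qquad F_T(\hat m) \ge \tfrac12 - \eps .
\end{equation}
The \emph{query complexity} of $\A$ against a class of adversaries is the least $T_0 = T_0(n,\eps) \ge 0$ such that, for every $T > T_0$ and every adversary in the class, the estimate at time $T$ is $\eps$-good with probability at least $3/4$. The adversary knows $T$. A \emph{fixed-horizon} algorithm knows $T$ too, and an \emph{anytime} algorithm does not.

\subsection{Summary of Contributions}

The main result of \citet[Section 3]{meister} determines these complexities up to a logarithmic factor when $\eps = O(1/n)$. It consists of an $O(n\log(n)/\eps^2)$ upper bound for both problems, an $\Omega(n\log(n)/\eps^2)$ lower bound for the CDF, and an $\Omega(n/\eps^2)$ lower bound for the median. Section~\ref{sec:online} proves all three.

Our main contribution is the proof of the median lower bound (Theorem~\ref{thm:median}), which is where the difficulty lies. The original argument quotes a lower bound for testing $n/4$ coins simultaneously. It embeds the coins in a family of $2^{n/4}$ distributions, using a bias conversion and a random permutation. It then passes from one random quantile to most quantiles, applies the Dvoretzky--Kiefer--Wolfowitz inequality, and finishes with a two-phase adversary. We keep only the idea of two phases. Because we choose the threshold to suit the algorithm, we need just two distributions, and we track the empirical CDF at just one point. The proof also works directly at confidence $3/4$, where the original is written for $14/15$.

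The only auxiliary result is an elementary two-point inequality, Lemma~\ref{lem:two}. Summing it over the edges of a hypercube gives the CDF lower bound, including the coin-testing step that the original quotes without proof. Our proof of the upper bound is the original one, with the appeal to Freedman's inequality replaced by the usual exponential moment calculation.

\subsection{Related Work}

The closest work is that of \citet{meister}. The algorithm below is theirs, as are the ideas of perturbing a staircase CDF and of padding a sequence with extreme values to move its median. We know of no other proof of their median lower bound. \citet{okoroafor} later gave an $O(\log(n)/\eps^3)$ algorithm for CDF estimation and settled the complexity of that problem for general $\eps$. Their lower bound uses i.i.d.\ samples, for which the median is easy by \citet{karp}.

Our tools come from the bandit literature. Perturbing a rarely played arm is the classical argument of \citet{auer}, and local perturbations of a CDF appear in the pricing lower bounds of \citet{kleinberg} and \citet{leme}. Lemma~\ref{lem:two} is a form of the standard change-of-measure inequality \citep{kaufmann,garivier}, and the last step of its proof is the variational bound on relative entropy in the form used by \citet{nguyen}. \citet{cheshire} established the $k \log k$ rate for classifying $k$ arms against a threshold. Comparing each sign pattern with its $k$ neighbors, as we do in Theorem~\ref{thm:cdf}, is a device from that line of work.

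\section{Preliminaries}\label{sec:prelim}

For the lower bounds, fix $0 < \eps \le 1/16$ and put
\[
k = \min\{n, \lfloor 1/(16\eps) \rfloor\}.
\]
In the regime $\eps = O(1/n)$ of the original lower bounds, $k = \Theta(n)$. For $S \subseteq [k]$, let $G_S(n+1) = 1$ and
\[
G_S(i) = \tfrac14 + 8\eps\,\bigl(\min\{i-1,k\} + 1(i \in S)\bigr), \qquad i \in [n].
\]
The term in parentheses is $i-1$ or $i$ when $i \le k$, and is $k$ afterwards. Hence $G_S$ is a CDF on $[n+1]$ whose values on $[n]$ lie in $[1/4,3/4]$. Adding $j$ to $S$ raises the value at $j$ by $8\eps$ and changes no other value. The median bound will use only the staircase $G_\emptyset$ and one perturbation $G_{\{j\}}$.

The following lemma says that an algorithm must query $j$ often to notice such a change. Its short proof is in Appendix~\ref{app:prelim}.

\begin{lemma}[Two-Point Inequality]\label{lem:two}
Let $S, S' \subseteq [k]$ differ only in the element $j$, and let $N \le T$. Consider two adversaries that draw independent samples, from $G_S$ and $G_{S'}$ respectively in rounds $1, \dots, N$, and from a common distribution in rounds $N+1, \dots, T$. Let $P$ and $P'$ denote probabilities when an algorithm $\A$ plays against them, and let $N_j$ count its queries to $j$ in the first $N$ rounds. Then, for every event $B$ determined by the output of $\A$ and every $r > 0$,
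\[
P(B)\ln(1+r) - r\,P'(B) \le 350\,\eps^2\, \Exp_P[N_j].
\]
\end{lemma}

\section{Online CDF and Median Estimation}\label{sec:online}

The three theorems in this section are proved independently of one another. We make no attempt to optimize constants.

\subsection{Upper Bounds}

The algorithm \textsc{CdfEst} draws its queries independently and uniformly from $[n]$. At time $T$ it reports $\hat F_T(n+1) = 1$ and
\[
\hat F_T(i) = \frac nT \sum_{t \le T} 1(q_t = i)\, 1(x_t \le q_t), \qquad i \in [n].
\]
Values above $1$ may be truncated, which only reduces the error.

\begin{theorem}\label{thm:upper}
For $0 < \eps \le 1$, \textsc{CdfEst} has anytime query complexity at most $3n\ln(8n)/\eps^2$ against adaptive adversaries. Moreover, $\Exp(\hat F_T(i) - F_T(i))^2 \le n/T$ for all $T$ and all $i \in [n]$.
\end{theorem}

\begin{proof}
Fix $i$. Then $\hat F_T(i) - F_T(i) = \frac1T\sum_{t \le T} Z_t$, where $Z_t = (n\,1(q_t = i) - 1)\,1(x_t \le i)$. We have $|Z_t| \le n$, and given $x_t$ and the earlier rounds, $Z_t$ has mean zero and second moment at most $n$. The $Z_t$ are therefore orthogonal, which gives the second claim.

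Put $\lambda = 2\eps/(3n)$. Since $e^z \le 1 + z + \frac34 z^2$ for $|z| \le 1$, the conditional mean of $e^{\pm\lambda Z_t}$ is at most $\exp(\frac34\lambda^2 n)$. Iterating over $t$ and applying Markov's inequality,
\[
\Pr\bigl[|\hat F_T(i) - F_T(i)| > \eps\bigr] \le 2\exp\bigl(\tfrac34\lambda^2 nT - \lambda\eps T\bigr) = 2\exp\Bigl(-\frac{\eps^2T}{3n}\Bigr).
\]
For $T \ge 3n\ln(8n)/\eps^2$, these $n$ probabilities sum to at most $1/4$.
\end{proof}

Whenever $\hat F_T$ is $\eps$-good, the least $\hat m \in [n+1]$ with $\hat F_T(\hat m) > 1/2$ satisfies both inequalities in \eqref{eq:good}. This gives the same guarantee for the median.

\begin{corollary}\label{cor:upper}
The median can be estimated with anytime query complexity at most $3n\ln(8n)/\eps^2$ against adaptive adversaries.
\end{corollary}

\subsection{Lower Bounds}

We begin with the CDF, where a good estimate reveals the whole set $S$. This proof uses the inequality of \citet{hoeffding}: an average of $T$ independent $\{0,1\}$-valued variables differs from its mean by $u$ or more with probability at most $2e^{-2Tu^2}$.

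\begin{theorem}[Online CDF Estimation Lower Bound]\label{thm:cdf}
If a CDF estimation algorithm has fixed-horizon query complexity $T_0$ against stochastic adversaries, then
\[
T_0 \ge \Bigl(\frac{k}{2100} - 2\Bigr)\frac{\ln(k+1)}{\eps^2}.
\]
In particular, $T_0 = \Omega(n\log(n)/\eps^2)$ as $n \to \infty$ with $\eps = O(1/n)$.
\end{theorem}

\begin{proof}
Let $T$ be the least integer above $T_0 + \ln(k+1)/\eps^2$, and let $P_S$ and $\Exp_S$ refer to $T$ i.i.d.\ samples from $G_S$. From the output $\hat F$, form the guess
\[
\hat S = \{ i \in [k] : \hat F(i) > G_\emptyset(i) + 4\eps \}.
\]
We have $\hat S = S$ if $\hat F$ is $\eps$-good and $|F_T(i) - G_S(i)| < 3\eps$ for all $i \in [k]$. The first condition fails with probability at most $1/4$, and the second with probability at most $2ke^{-18T\eps^2} \le 2k(k+1)^{-18} < 1/12$. Hence $P_S(\hat S = S) \ge 2/3$.

Write $S^j = S \mathbin{\triangle} \{j\}$. Lemma~\ref{lem:two}, with $N = T$ and $r = k$, gives
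\[
\tfrac23 \ln(k+1) - k\,P_{S^j}(\hat S = S) \le 350\,\eps^2\,\Exp_S[N_j].
\]
Sum over $j \in [k]$ and average over $S \subseteq [k]$. On the right, $\sum_j N_j \le T$. On the left, exchanging the names of $S$ and $S^j$ shows that
\[
\sum_{S,j} P_{S^j}(\hat S = S) = \sum_{S,j} P_S(\hat S = S^j) \le \sum_S P_S(\hat S \ne S) \le \frac{2^k}{3}.
\]
Thus $350\,\eps^2 T \ge \frac23 k\ln(k+1) - \frac13 k \ge \frac16 k \ln(k+1)$, using $\ln 2 > 2/3$. Since $T \le T_0 + 2\ln(k+1)/\eps^2$, the theorem follows.
\end{proof}

We now come to the main theorem, for which one application of the lemma is enough.

\begin{theorem}[Online Median Estimation Lower Bound]\label{thm:median}
If a median estimation algorithm $\A$ has fixed-horizon query complexity $T_0$ against oblivious adversaries, then
\[
T_0 \ge \Bigl(\frac{k}{1400} - 4\Bigr)\frac{1}{\eps^2}.
\]
In particular, $T_0 = \Omega(n/\eps^2)$ as $n \to \infty$ with $\eps = O(1/n)$, so query complexity $o(n/\eps^2)$ is impossible.
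\end{theorem}

\begin{proof}
Let $T = 2N$ be the least even integer above $T_0 + 3/\eps^2$. Give $\A$ the horizon $T$, and consider its first $N$ rounds against i.i.d.\ samples from $G_\emptyset$. Some $j \in [k]$ is queried at most $N/k$ times in expectation. Fix this $j$ and put $p = G_\emptyset(j) + 4\eps$, so that $G_\emptyset(j) = p - 4\eps$ and $G_{\{j\}}(j) = p + 4\eps$.

Define two adversaries, each drawing independent samples. In the first $N$ rounds, one samples from $G_\emptyset$ and the other from $G_{\{j\}}$. In each of the last $N$ rounds, both play $1$ with probability $1-p$ and $n+1$ with probability $p$. They are oblivious, because $j$ depends on the description of $\A$ and not on its coin tosses. Let $P$ and $P'$ denote probabilities against the first and the second.

The value $F_T(j)$ is an average of $T$ independent bits, with mean
\[
\frac{(p \mp 4\eps) + (1-p)}{2} = \frac12 \mp 2\eps,
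\]
where the upper sign is for $P$ and the lower sign for $P'$. By Chebyshev's inequality, it differs from its mean by $\eps$ or more with probability at most $1/(4T\eps^2) \le 1/12$. So against either adversary, with probability at least $3/4 - 1/12 = 2/3$, this deviation is below $\eps$ and the output $\hat m$ satisfies \eqref{eq:good}. On that event,
\begin{align*}
\text{under } P: &\quad F_T(j) < \tfrac12 - \eps \le F_T(\hat m), &&\text{so } \hat m > j;\\
\text{under } P': &\quad F_T(j) > \tfrac12 + \eps \ge F_T(\hat m - 1), &&\text{so } \hat m \le j.
\end{align*}
Hence $P(\hat m > j) \ge 2/3$ and $P'(\hat m > j) \le 1/3$. Lemma~\ref{lem:two} with $r = 1$ now gives
\[
\frac18 < \frac23\ln 2 - \frac13 \le 350\,\eps^2\,\frac Nk,
\]
so $T > k/(1400\,\eps^2)$. Since $T \le T_0 + 4/\eps^2$, the theorem follows.
\end{proof}

\begin{remark}
The proof needs no relation between $n$ and $\eps$. It gives $T_0 = \Omega(\min\{n,1/\eps\}/\eps^2)$ whenever $n$ and $1/\eps$ both exceed an absolute constant.
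\end{remark}

\section{Generalizations and Future Work}

The second phase in Theorem~\ref{thm:median} does not have to hide anything. The bound still holds if the algorithm is told $j$ after round $N$ and sees all later samples exactly. Indeed, $j$ is chosen using only the first phase, and the extra observations have the same law under both adversaries, so they cancel from the likelihood ratio in Appendix~\ref{app:prelim}.

Corollary~\ref{cor:upper} and the algorithm of \citet{okoroafor} together give an upper bound of $O(\min\{n,1/\eps\}\log(n)/\eps^2)$ for the median, which is a factor $\log n$ above Theorem~\ref{thm:median}. We have not addressed this factor. It would be interesting to know whether an adaptive adversary, who can choose $j$ after watching the first phase, is able to force it.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
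Both sides are averages over the coin tosses of $\A$, so we may assume that $\A$ is deterministic. The feedback string $b \in \{0,1\}^T$ then determines the queries and the output, and its probability is a product of one factor per round. These factors agree under $P$ and $P'$ except in the $N_j$ rounds $t \le N$ with $q_t = j$. In such a round, the feedback is $1$ with probability $g = G_S(j)$ under $P$ and $g' = G_{S'}(j)$ under $P'$. Both numbers lie in $[1/4,3/4]$, so the same strings are possible under $P$ and $P'$.

Let $L = P(b)/P'(b)$. Under $P$ and given the past, the expected contribution of such a round to $\ln L$ is, by $\ln x \le x - 1$,
\[
g\ln\frac{g}{g'} + (1-g)\ln\frac{1-g}{1-g'}
\le \frac{g^2}{g'} + \frac{(1-g)^2}{1-g'} - 1
= \frac{(g-g')^2}{g'(1-g')}
\le \frac{(8\eps)^2}{3/16} < 350\,\eps^2 .
\]
Summing over rounds gives $\Exp_P[\ln L] \le 350\,\eps^2\,\Exp_P[N_j]$. Finally, apply $\ln x \le x-1$ to $x = (1 + r\,1_B)/L$ and take expectations:
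\[
P(B)\ln(1+r) - \Exp_P[\ln L] \le \Exp_{P'}[1 + r\,1_B] - 1 = r\,P'(B). \qedhere
\]
\end{proof}

\end{document}
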